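# Implicit regularisation in stochastic gradient descent: a proof by the midpoint rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modified losses describe the bias that a finite learning rate introduces into an optimiser. Rosca and Deisenroth (2023) found such a loss for several steps of stochastic gradient descent on a prescribed sequence of batches. Their proof uses backward error analysis (BEA): the updates and the flow are each expanded to second order, and the coefficients are matched. In this work, we prove their theorem without computing either expansion. We observe that the gradient of the modified loss is an average of linearly extrapolated mini-batch gradients. Halfway along the flow, each extrapolation reaches the iterate at which its batch was used, up to a second-order error, and the midpoint rule finishes the proof. The argument needs only locally Lipschitz Hessians and is uniform in the number of steps. It also applies to two-player games.

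## 1 Backward error analysis seen from the midpoint

Let $E:\mathbb R^D\to\mathbb R$ be a loss with gradient $g$ and Hessian $H$, and let $\theta_1=\theta_0-hg(\theta_0)$ be a step of gradient descent (GD). Using BEA (Hairer et al., 2006), Barrett and Dherin (2021) showed that the gradient flow of $E+\frac h4\|g\|^2$, namely

$$\dot\theta=-\Big(g(\theta)+H(\theta)\,\tfrac h2 g(\theta)\Big),\qquad \theta(0)=\theta_0, \tag{1}$$

satisfies $\theta(h)=\theta_1+\mathcal O(h^3)$.

The reason can be read off Eq (1). The bracket is the linear extrapolation of $g$ from $\theta$ to $\theta+\frac h2g(\theta)$, a point half a step behind $\theta$. At the midpoint $m=\theta(h/2)$, that point is $\theta_0+\mathcal O(h^2)$. The velocity at $m$ is therefore $-g(\theta_0)+\mathcal O(h^2)$. By the midpoint rule, the displacement of the flow is $-hg(\theta_0)+\mathcal O(h^3)$.

**Several batches.** Stochastic gradient descent (SGD) evaluates each batch gradient at a different point. Smith et al. (2021) expand all of these gradients about the initial parameters, and obtain a modified loss after averaging over the order of the batches. Rosca and Deisenroth (2023) keep the order fixed by letting the modified loss depend on the initial parameters. We show that their result has the same explanation as Eq (1).

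**Remark 1.** Seen from the midpoint of the flow, an SGD iterate is reached in two moves: back to the initial parameters, then forward along the earlier updates. *These two moves are the two regularisers in the modified loss.* Since they only locate the points where gradients are evaluated, it is enough to know them to first order.

Trading a Hessian-vector product for a displaced gradient is a known device. It underlies the analysis of Reptile by Nichol et al. (2018). Dandi et al. (2022, Lemma 1) use batch-dependent displacements to explain gradient alignment and to reproduce it in parallel algorithms, and Karakida et al. (2023) use displacements to compute gradient norm penalties. Our contribution is to apply this device at the midpoint of the modified flow, where it replaces coefficient matching.

## 2 The modified loss of multiple stochastic gradient descent steps

Fix batches $\mathbf X^t,\dots,\mathbf X^{t+n-1}$. Write $E_\mu=E(\,\cdot\,;\mathbf X^{t+\mu})$, with gradient $g_\mu$ and Hessian $H_\mu$, and let $E=\frac1n\sum_{\mu=0}^{n-1}E_\mu$ and $g=\nabla E$. We number the iterates from zero, so that our $\theta_0$ is the $\theta_{t-1}$ of Rosca and Deisenroth:

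$$\theta_{\mu+1}=\theta_\mu-h\,g_\mu(\theta_\mu),\qquad \mu=0,\dots,n-1. \tag{2}$$

They leave smoothness implicit. We assume that, on a closed ball $\mathcal B$ of radius $r>0$ about $\theta_0$, every $g_\mu$ and $H_\mu$ has norm at most $K$ and every $H_\mu$ is $K$-Lipschitz. Any finite family of $C^3$ losses satisfies this for some $K$.

**Theorem 2** (Rosca and Deisenroth, 2023, with the dependence on $n$ made explicit). *Let*

$$\tilde E(\theta)=E(\theta)+\underbrace{\frac{nh}{4}\|g(\theta)\|^2}_{\text{norm term}}-\underbrace{\frac hn\sum_{\mu=1}^{n-1}g_\mu(\theta)^\top\sum_{\tau=0}^{\mu-1}g_\tau(\theta_0)}_{\text{alignment term}}. \tag{3}$$

*There are $C,T_0>0$, depending only on $K$ and $r$, such that whenever $0<nh\le T_0$, the solution of $\dot\theta=-\nabla\tilde E(\theta)$ with $\theta(0)=\theta_0$ exists on $[0,nh]$ and*

$$\|\theta(nh)-\theta_n\|\le C\,(nh)^3 .$$

*In particular, the error is $\mathcal O(h^3)$ for every fixed $n$ and every sequence of batches.*

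The proof is in Appendix B.1. It uses only the two calculus facts proved in Appendix A.

**Remark 3.** The proof accounts for each part of Eq (3). The norm term supplies the move from the midpoint $m=\theta(nh/2)$ back to $\theta_0$, which is why its coefficient grows with the total time $nh$. The alignment term supplies the move from $\theta_0$ to $\theta_\mu$, which is why batch $\mu$ is paired only with its predecessors. Together they give

$$\nabla\tilde E(m)=\frac1n\sum_{\mu=0}^{n-1}g_\mu(\theta_\mu)+\mathcal O\big((nh)^2\big).$$

*At the midpoint, the modified gradient is the average of the gradients that SGD actually used, up to a second-order error.*

We now compare this with earlier proofs. Rosca and Deisenroth expand two and then three SGD steps, extend the formula by induction, expand a flow with an unknown correction, and solve for that correction. The result also appears in Rosca (2023, Section 5.2). Dherin (2023) matches coefficients for two steps, and recent derivations of related losses retain this method (Arditi et al., 2026; Wang et al., 2026).

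The shortest earlier route to Theorem 2 that we know uses the calculation of Smith et al. (2021, Section 2), stopped before they average over orders. With $T=nh$ and all functions evaluated at $\theta_0$, it establishes

$$\theta_n=\theta_0-Tg+h^2\sum_{\tau<\mu}H_\mu g_\tau+\mathcal O(T^3),\qquad \theta(T)=\theta_0-T\nabla\tilde E+\tfrac{T^2}{2}\nabla^2\tilde E\,\nabla\tilde E+\mathcal O(T^3).$$

One then substitutes Eq (3), sorts the terms by order and checks that the second-order terms agree.

Our proof needs neither formula. It uses only first-order estimates of the two paths and never evaluates the acceleration of the flow, so there are no coefficients to match. The sum of the SGD updates appears in its original form and telescopes. Coefficient matching retains the advantage of producing higher-order corrections systematically. Both methods need $nh$ to be small.

## 3 The modified losses of differentiable two-player games

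Rosca et al. (2021) derive modified flows for games, and Rosca and Deisenroth (2023) turn them into modified losses by freezing the opponent's gradient. The midpoint argument covers this case too.

Let the players have parameters $z=(\phi,\theta)$ and losses $E_\phi,E_\theta$ with locally Lipschitz Hessians. Put $F=(F_\phi,F_\theta)=(\nabla_\phi E_\phi,\nabla_\theta E_\theta)$, so that simultaneous GD is $z_1=z_0-hF(z_0)$. Define

$$\begin{aligned}
\tilde E_\phi&=E_\phi+\tfrac h4\|F_\phi\|^2+\tfrac h2(\nabla_\theta E_\phi)^\top F_\theta(z_0),\\
\tilde E_\theta&=E_\theta+\underbrace{\tfrac h4\|F_\theta\|^2}_{\text{self term}}+\underbrace{\tfrac h2(\nabla_\phi E_\theta)^\top F_\phi(z_0)}_{\text{interaction term}}.
\end{aligned} \tag{4}$$

The flow $\dot z=-(\nabla_\phi\tilde E_\phi,\nabla_\theta\tilde E_\theta)$ started at $z_0$ then satisfies $z(h)=z_1+\mathcal O(h^3)$ (Appendix C). For each player, the self term moves that player's parameters back half a step, and the interaction term does the same for the opponent's.

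Rosca and Deisenroth print the coefficient $h/2$ in the self terms of their modified losses. The value $h/4$ agrees with the flow of Rosca et al. (2021), and Appendix C shows that it is necessary.

## 4 Conclusion

We proved that the order-dependent modified loss describes $n$ steps of SGD with error $\mathcal O((nh)^3)$ by evaluating its gradient at a single point, the midpoint of the flow. For one objective and for games, the implicit regularisers carry each gradient from that midpoint to the place where the optimiser evaluated it.

## Appendix A Midpoint proofs

We use two classical facts. Let $u$ and $w$ be vector fields on a ball, and suppose that $u$, its Jacobian $Du$, and $w$ are bounded and Lipschitz. The implied constants below depend only on these bounds and Lipschitz constants.

**Linear extrapolation.** Integrating $Du$ along the segment from $x$ to $y$ gives

$$u(x)+Du(x)(y-x)=u(y)+\mathcal O(\|y-x\|^2). \tag{5}$$

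**Midpoint rule.** Let $0<T\le1$ and $v=u+Tw$. If a solution of $\dot\theta=-v(\theta)$ stays in the ball on $[0,T]$, and $m=\theta(T/2)$, then

$$\theta(0)-\theta(T)=\int_0^Tv(\theta(s))\,ds=T\,v(m)+\mathcal O(T^3). \tag{6}$$

Indeed, $u(\theta(s))$ has a Lipschitz derivative by the chain rule, and $Tw(\theta(s))$ varies by $\mathcal O(T^2)$. Hence $v(\theta(s))=v(m)+(s-\frac T2)c+\mathcal O(T^2)$ for a constant vector $c$. The middle term integrates to zero, whatever $c$ is.

## Appendix B Supervised learning

Put $T=nh\le1$. All implied constants, bounds and Lipschitz constants depend only on $K$. Sums over $\mu$ run from $0$ to $n-1$, and empty sums are zero.

### B.1 Any number of stochastic gradient descent steps: proof of Theorem 2

**Step 1: Write the modified gradient as an extrapolation.** Differentiating Eq (3), and using $\nabla^2E=\frac1n\sum_\mu H_\mu$, gives the exact identity

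$$\nabla\tilde E=\frac1n\sum_\mu\big(g_\mu+H_\mu d_\mu\big),\qquad d_\mu(\theta)=\frac T2\,g(\theta)-h\sum_{\tau<\mu}g_\tau(\theta_0). \tag{7}$$

On $\mathcal B$, each $d_\mu/T$ is bounded and Lipschitz, so $\nabla\tilde E=g+Tw$ with $w$ bounded and Lipschitz. Inside $\mathcal B$ the flow thus has bounded speed, and each SGD step has length at most $Kh$. For $T\le T_0(K,r)$, it follows that the flow exists up to time $T$ and that both paths stay in $\mathcal B$, within $\mathcal O(T)$ of $\theta_0$.

**Step 2: Locate the iterates from the midpoint.** Let $m=\theta(T/2)$. Each gradient varies by $\mathcal O(T)$ along the two paths. In particular, $g_\tau(\theta_\tau)=g_\tau(\theta_0)+\mathcal O(T)$ and $\dot\theta=-g(m)+\mathcal O(T)$. Summing the first estimate and integrating the second,

$$\theta_\mu=\theta_0-h\sum_{\tau<\mu}g_\tau(\theta_0)+\mathcal O(T^2),\qquad m=\theta_0-\frac T2\,g(m)+\mathcal O(T^2).$$

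Subtracting gives

$$\theta_\mu-m=d_\mu(m)+\mathcal O(T^2). \tag{8}$$

**Step 3: Apply the midpoint rule.**

$$\begin{aligned}
\theta_0-\theta(T)&=T\,\nabla\tilde E(m)+\mathcal O(T^3)&&\text{by (6)}\\
&=h\sum_\mu\big[g_\mu(m)+H_\mu(m)(\theta_\mu-m)\big]+\mathcal O(T^3)&&\text{by (7) and (8)}\\
&=h\sum_\mu g_\mu(\theta_\mu)+\mathcal O(T^3)&&\text{by (5), as }\theta_\mu-m=\mathcal O(T)\\
&=\theta_0-\theta_n+\mathcal O(T^3)&&\text{by (2).}\qquad\square
\end{aligned}$$

### B.2 On the number of updates and the time of comparison

Two examples in dimension one show the limits of the statement. Neither is needed for the proof.

*The order $(nh)^3$ cannot be improved.* Take $E_\mu(\theta)=\theta^2/2$ for all $\mu$, and $\theta_0=1$. With $a=1+T/2$, the modified flow is $\dot\theta=-a\theta+(T-h)/2$. Thus $\theta(T)=1-(1+\frac h2)(1-e^{-aT})/a$, while $\theta_n=(1-h)^n$. Their difference is

$$\theta(T)-\theta_n=\Big(\frac14-\frac1{4n}+\frac1{3n^2}\Big)T^3+\mathcal O(T^4),$$

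and the bracket exceeds $1/5$ for every $n$.

*The comparison must be made at time $nh$,* as it is in the proof of Rosca and Deisenroth. Take $n=2$, $E_0(\theta)=\theta$ and $E_1(\theta)=-\theta$. Then $\tilde E$ is constant and the flow stays at $\theta_0=\theta_2$, whereas the intermediate iterate is $\theta_1=\theta_0-h$.

## Appendix C Two-player games

We repeat the three steps with $T=h$, on a ball about $z_0$. Below, $i\in\{\phi,\theta\}$, and $DF_i$ is the Jacobian of $F_i$ with respect to all of $z$.

**Step 1.** Differentiating Eq (4), and using the symmetry of mixed partial derivatives, gives $\nabla_i\tilde E_i=F_i+DF_i\,d_i$, where

$$d_\phi(z)=\tfrac h2\big(F_\phi(z),F_\theta(z_0)\big),\qquad d_\theta(z)=\tfrac h2\big(F_\phi(z_0),F_\theta(z)\big).$$

The flow therefore has the form $\dot z=-(F+hw)$, with $w$ bounded and Lipschitz. For small $h$ it exists on $[0,h]$ and stays within $\mathcal O(h)$ of $z_0$.

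**Step 2.** Let $m=z(h/2)$. Both $z_0-m$ and $d_i(m)$ equal $\frac h2F(z_0)+\mathcal O(h^2)$.

**Step 3.** Eq (5) now gives $\nabla_i\tilde E_i(m)=F_i(z_0)+\mathcal O(h^2)$. By Eq (6),

$$z(h)=z_0-hF(z_0)+\mathcal O(h^3)=z_1+\mathcal O(h^3).\qquad\square$$

To see that the coefficient $h/4$ is forced, take $E_\phi=\phi^2/2$, $E_\theta=0$ and $\phi_0=1$. A self term $ch\|F_\phi\|^2$ gives

$$\phi(h)=e^{-h(1+2ch)}=1-h+\big(\tfrac12-2c\big)h^2+\mathcal O(h^3).$$

This is within $\mathcal O(h^3)$ of $\phi_1=1-h$ only if $c=1/4$.
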